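# The Cost of Monotone Training with Smoothing $L_{1/2}$ Regularization and Momentum for Pi-sigma Networks: Sharp Bounds near a Sparse Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract:** ***We determine how likely it is that the error rises in some epoch when a pi-sigma network is trained sample by sample with momentum and a smoothing $L_{1/2}$ penalty whose smoothing parameter $a$ is small. The initial weights are uniform in a fixed small cube around a nondegenerate sparse local minimizer with $s\ge1$ nonzero weights, and the sample gradients satisfy a nondegeneracy condition there. The learning rates are prescribed and are at most a small multiple of $a^{3/2}$. Any such schedule that makes a fixed amount of progress in $M\le e^{c/a}$ epochs raises the error with probability at least of order $(a^{3/2}M)^{-s}$. This holds for every sequence of sample orders chosen independently of the initial weights. A harmonic schedule whose decay constant does not depend on $a$ attains the bound. In this setting, monotone training to a fixed accuracy with confidence $1-\delta$ therefore takes $\Theta(a^{-3/2}\delta^{-1/s})$ epochs for $e^{-c'/a}\le\delta\le1/4$. Among networks with $N$ hidden nodes the worst exponent is $1/N$.***

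**Keywords:** Pi-sigma network, smoothing $L_{1/2}$ regularization, momentum, monotonicity, lower bound, random initialization

## 1. Introduction

A pi-sigma network [2] multiplies $N$ affine functions of its input and applies an activation to the product. The $L_{1/2}$ penalty [3] removes redundant weights, and for gradient training it is smoothed on an interval $[-a,a]$ [4–6]. Mohamed, Mohammed, Elzain, Makin and Noh [1] combine these ingredients with momentum. Their first theorem states that the error never rises from one epoch to the next, and they derive boundedness and convergence from it. Their learning rate rule $1/\eta_{m+1}=1/\eta_m+\beta$ comes from Wu, Feng and Li [7]. An earlier monotonicity theorem with a penalty and stochastic inputs is in [8].

The guarantee of [1] is expensive. Inequality (72) there requires $\beta\ge\sqrt6\,\lambda a^{-3/2}$ and $\eta_m\le a^{3/2}/(\sqrt6\,\lambda)$, where $\lambda$ is the penalty coefficient. The first $m$ learning rates sum to at most $\eta_0+(1+\log m)/\beta$, so their sum needs $\exp(\Omega(a^{-3/2}))$ epochs to reach a fixed positive value. We ask how much faster training can be if monotonicity may fail for a small fraction of the initial weights.

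We answer this up to constant factors near a nondegenerate sparse local minimizer, for prescribed learning rates at most a small multiple of $a^{3/2}$ and nondegenerate sample gradients. For a failure probability $\delta$ between $e^{-c'/a}$ and $1/4$, the number of epochs needed is $\Theta(a^{-3/2}\delta^{-1/s})$, where $s$ counts the surviving weights. The lower bound covers a fixed order, random reshuffling, and any other ordering that is independent of the initial weights.

The reason is that the $L_{1/2}$ penalty prunes in bounded time. As the last redundant weight settles, the drift caused by the sample order can push it uphill. This is hidden only if the $s$ surviving weights are still descending fast enough. The settling time varies with the initial weights, so a prescribed schedule cannot slow down just at that moment.

Convergence without monotonicity is well studied [9, 10], and the lower bounds of [11, 13] concern the accuracy of incremental methods. The shape of the error curve of full gradient descent is examined in [14]. We know of no earlier estimate of the probability that monotonicity fails. Our proofs use the order-dependent drift identified by Gürbüzbalaban, Ozdaglar and Parrilo [11, 12]. The invariant ratio in Theorem 2 adapts the induction in [1, Lemma 9]. Record times of a schedule are used for a different purpose in [15].

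Section 2 describes the method, Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Gradient method with smoothing $L_{1/2}$ regularization and momentum

### 2.1 The error function

The samples are $(\xi^j,o^j)\in\mathbb R^p\times\mathbb R$ for $1\le j\le J$, with $J\ge2$. The last entry of each $\xi^j$ is $-1$. The weight vector $\omega\in\mathbb R^d$, $d=Np$, has blocks $\omega_{[1]},\dots,\omega_{[N]}\in\mathbb R^p$ and scalar entries $\omega_i$. For an activation $g$, put

$$\tilde E_j(\omega)=\frac12\Big(o^j-g\Big(\prod_{k=1}^N\omega_{[k]}\cdot\xi^j\Big)\Big)^2,\qquad \tilde E=\sum_j\tilde E_j .$$

Let $f(x)=|x|$ for $|x|\ge a$, and

$$f(x)=-\frac{x^4}{8a^3}+\frac{3x^2}{4a}+\frac{3a}{8}\qquad(|x|<a).$$

The constant term is printed as $3/8$ in [1]. Continuity requires $3a/8$, as in [6]. For fixed $\lambda>0$, define

$$E_j=\tilde E_j+\frac\lambda J\sum_{i=1}^d f(\omega_i)^{1/2},\qquad E=\sum_jE_j,$$

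$$\varphi=\lambda(f^{1/2})',\qquad \kappa=\varphi'(0)=\sqrt{3/2}\,\lambda a^{-3/2}.$$

### 2.2 The iteration

Although [1] speaks of a batch method, its equations (14)–(22) update the weights after each sample. We read them as follows, with a single factor $-\eta_m$ on the gradient and with Euclidean norms $|\cdot|$ of whole vectors. Epoch $m$ uses a permutation $\sigma_m$ of the samples. For $n=mJ+j-1$ and $1\le j\le J$,

$$\omega^{n+1}=\omega^n-\eta_m\nabla E_{\sigma_m(j)}(\omega^n)+\tau\eta_m^2\,|\nabla E_{\sigma_m(j)}(\omega^{mJ})|\,\nu^n. \tag{1}$$

Here $\nu^n$ is the unit vector along $\omega^n-\omega^{n-1}$, and it is zero if $n=0$ or that difference vanishes. The constant $\tau\ge0$ is fixed, and $\tau=1$ gives the momentum rule of [1]. The harmonic schedule is

$$1/\eta_{m+1}=1/\eta_m+\beta. \tag{2}$$

For any schedule write $t_m=\sum_{k<m}\eta_k$. Epoch $m$ is *uphill* if $E(\omega^{(m+1)J})>E(\omega^{mJ})$.

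## 3. Main Results

**Assumption (A1)** The activation $g$ is twice continuously differentiable.

**Assumption (A2)** The point $\bar\omega$ has support $S$ of size $s$, where $1\le s<d$. Let $Z$ be the complement of $S$. On the subspace $\omega_Z=0$, the function $\tilde E+\lambda\sum_{i\in S}|\omega_i|^{1/2}$ has zero gradient and a positive definite Hessian $A$ at $\bar\omega$.

**Assumption (A3)** Put $q_j=\nabla\tilde E_j(\bar\omega)-\frac1J\nabla\tilde E(\bar\omega)$. For every sample $j$ and every permutation $\sigma$,

$$(q_j)_S\ne0,\qquad v_\sigma:=-\frac1J\sum_{l=1}^J l\,(q_{\sigma(l)})_Z\ne0 .$$

Assumption (A3) asks only that finitely many linear combinations of the sample gradients do not vanish. Let $\mu$ be the least eigenvalue of $A$. For $r>0$ put

$$B=\bar\omega+[-r,r]^d,\qquad \theta=\frac{4r^{3/2}}{3\lambda}.$$

A schedule is *admissible* if it is deterministic, does not depend on $\omega^0$, and satisfies $0<\kappa\eta_m\le r$. It need not decrease, and it may depend on the data, on $a$ and on the number of epochs.

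The following setting applies to all three theorems:

- (A1)–(A3) hold, $r$ is fixed and sufficiently small, and $a$ is sufficiently small given $r$.
- $\omega^0$ is uniform in $B$.
- The orders $(\sigma_m)$ are arbitrary, either deterministic or random and independent of $\omega^0$.

The positive constants $c_*,C_*$ do not depend on $a$, $M$, $\delta$, the schedule or the orders.

**Theorem 1.** *For every admissible schedule of length $M\le e^{r/a}$ with $t_M\ge\theta$,*

$$\Pr\big(|\nabla E(\omega^0)|\ge1\text{ and some epoch }m<M\text{ is uphill}\big)\ \ge\ c_*\Big(\frac\kappa M\Big)^{s}.$$

In particular, an admissible schedule that is monotone from all points of $B$ with gradient norm at least 1 needs more than $e^{r/a}$ epochs to reach $t_M\ge\theta$. With a different constant, Theorem 1 also holds for any initial law whose density is bounded below on $B$, such as a Gaussian law.

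**Theorem 2.** *Use (2) with $\beta=2\|A\|$ and $e^{-1/a}\le\kappa\eta_0\le r$. Then*

$$\Pr(\text{some epoch }m\ge0\text{ is uphill})\le C_*(\kappa\eta_0)^s .$$

*Moreover, $E$ has a stationary point $\omega^*$, which tends to $\bar\omega$ as $a\to0$, such that every run from $B$ satisfies*

$$|\omega^{mJ}-\omega^*|\le C_*(1+m\beta\eta_0)^{-\mu/(3\beta)}.$$

**Theorem 3.** *Fix $0<\varepsilon\le r/4$. Let $M(a,\delta)$ be the least length $M$ of an admissible schedule for which, with probability at least $1-\delta$, no epoch is uphill and $|\omega^{MJ}-\bar\omega|\le\varepsilon$. Then*

$$c_*\,a^{-3/2}\delta^{-1/s}\le M(a,\delta)\le C_*\,a^{-3/2}\delta^{-1/s}\qquad\big(e^{-r/(2a)}\le\delta\le\tfrac14\big),$$

*where the constants and the threshold for $a$ may also depend on $\varepsilon$.*

*One always has $s\ge N$. For all $N\ge1$, $p\ge2$ and $0<\lambda\le0.1$, there is a two-sample problem with logistic activation that satisfies (A1)–(A3) with $s=N$.*

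## 4. Proofs

The constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, are independent of $r$, $a$, the schedule and the orders. We choose $r$ small first and $a$ small afterwards, so that in particular $1/\kappa\le a\le r$. All schedules are admissible. We fix the order sequence, since random orders are then covered by Fubini's theorem. Put

$$h_m=\kappa\eta_m,\qquad \pi_m=(1-h_m/J)^J,\qquad T_m=-\sum_{k<m}\log\pi_k .$$

Then $h_m\le T_{m+1}-T_m\le2h_m$ and $\pi_m\le1-h_m/2$. For a step $n$ in epoch $m$, put $\gamma_n=\eta_m/J$. The *time* of $\omega^n$ is $\sum_{l<n}\gamma_l$.

We have $\varphi(x)=\lambda a^{-1/2}\varphi_1(x/a)$ for a fixed odd $C^1$ function $\varphi_1$. This function is positive on $(0,\infty)$, analytic on $[-1,1]$, and equal to $\frac12x^{-1/2}$ on $[1,\infty)$. Hence $\varphi$ has a bounded number of intervals of monotonicity, and

$$|\varphi|\le Ca^{-1/2},\qquad \sup|\varphi'|+\operatorname{Var}(\varphi')\le C\kappa,\qquad \varphi(x)\ge c_0\min(\kappa x,x^{-1/2})\quad(x>0), \tag{3}$$

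where $\operatorname{Var}$ denotes total variation and $0<c_0\le1$.

By (3), the momentum term is $O(a\eta_m)$ on bounded sets. So there is $C_0\ge1$ such that, while the run is in a fixed neighbourhood of $\bar\omega$, we have $|\partial_i\tilde E|\le C_0$ and

$$\omega_i^{n+1}=\omega_i^n-\gamma_n\big(\varphi(\omega_i^n)+e_i^n\big),\quad|e_i^n|\le C_0\ \ (i\in Z),\qquad |\omega_S^{n+1}-\omega_S^n|\le C_0\gamma_n. \tag{4}$$

Let $K=4C_0/c_0$, and call $[-K/\kappa,K/\kappa]$ the *core*. On the core, $\varphi'=\kappa(1+O(a))$. On the rest of $[-r,r]$, $|\varphi|\ge4C_0$. We take $r$ so small that $5C_0\theta\le r/4$, and define the convex sets

$$Q=\{|\omega_S-\bar\omega_S|\le2\sqrt d\,r,\ \ |\omega_i|\le r\text{ for }i\in Z\},$$

$$Q_0=\{\omega\in Q:\ \omega_i\text{ is in the core for all }i\in Z\}.$$

**Lemma 4.** *There is a stationary point $\omega^*\to\bar\omega$ with $\kappa|\omega_i^*|\le K/3$ for $i\in Z$. Put $y=\omega_S-\omega_S^*$ and $z=\kappa(\omega_Z-\omega_Z^*)$. On $Q_0$,*

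$$\nabla_SE=A(\omega)y+O(|z|/\kappa),\qquad \nabla_ZE=z+O(a|z|+|y|), \tag{5}$$

*where $A(\omega)$ is symmetric with spectrum in $[\mu/2,\frac54\|A\|]$. Let $y_m,z_m,A_m$ be the values at $\omega^{mJ}$. For an epoch that stays in $Q_0$,*

$$y_{m+1}=(I-\eta_mA_m)y_m+O\big(\eta_m(|z_m|+h_m)/\kappa\big), \tag{6}$$

$$z_{m+1}=\pi_mz_m+h_m^2w_m+O\big(h_m(a|z_m|+ah_m+|y_m|)\big). \tag{7}$$

*The vector $w_m=v_{\sigma_m}+O(r)$ does not depend on $\omega^0$.*

**Proof.** Write the equations $\nabla E=0$ in the unknowns $\omega_S$ and $x=\kappa\omega_Z$, with parameter $a^{1/2}$. The function $\varphi(x_i/\kappa)$ extends analytically to $a^{1/2}=0$, with value $x_i$. The limiting system has the solution $(\bar\omega_S,-\nabla_Z\tilde E(\bar\omega))$. Its Jacobian is block triangular with diagonal blocks $A$ and $I$, so the implicit function theorem gives $\omega^*$. Integrating the Hessian along a segment from $\omega^*$ gives (5).

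The vectors $p_j=\nabla E_j(\omega^*)$ sum to zero. All samples share the same penalty, so $p_j\to q_j$. In $Q_0$ each step has length $O(\eta_m)$, its momentum part is $O(\eta_m^2)$, and $\nabla_SE_j$ is $C$-Lipschitz. This proves (6).

One step with sample $j$ sends $z$ to

$$(1-h_m/J)z-h_m(p_j)_Z+O\big(h_m(a|z|+|y|+\eta_m)\big).$$

Composing $J$ steps gives (7), with

$$w_m=-h_m^{-1}\sum_l(1-h_m/J)^{J-l}(p_{\sigma_m(l)})_Z=-\frac1J\sum_l l\,(p_{\sigma_m(l)})_Z+O(h_m).\qquad\square$$

**Lemma 5.** *Every run from $B$ stays in $Q$. For $i\in Z$, the weight $\omega_i$ moves monotonically toward the core until it enters, and then stays there. Moreover:*

*(a) it is in the core at all times $\ge3\theta$;*

*(b) if $|\omega_i^0|\le r/25$, it is in the core at all times $\ge\theta/50$;*

*(c) if $|\omega_i^0|=r$, it is outside the core, with its initial sign, at all times $\le\theta/3$.*

**Proof.** We argue up to the first exit from $Q$. Let $x,x^+$ be consecutive values of $\omega_i$. In the core, (4) gives $|x^+|\le(1-\gamma\kappa/2)|x|+C_0\gamma\le K/\kappa$.

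Outside the core, the step points toward zero and has length between $\frac34\gamma|\varphi(x)|$ and $\frac54\gamma|\varphi(x)|$. By (3), both $x$ and $\varphi(x)$ change by a factor $1+O(r)$ along the step. Thus

$$\int_{K/\kappa}^{|x|}\frac{du}{\varphi(u)}$$

falls by an amount between $\gamma/2$ and $2\gamma$. As $a\to0$, this integral differs from $4|x|^{3/2}/(3\lambda)$ by a quantity that tends uniformly to zero. This gives (a)–(c).

Up to time $5\theta$, the vector $\omega_S$ moves by at most $r/4$. After time $3\theta$, (6) gives $|y_{m+1}|\le\max(|y_m|,C/\kappa)$. The movement within an epoch is $O(1/\kappa)$ in these coordinates, so no exit occurs. $\square$

The penalty has negative curvature of order $\kappa$, so a direct Gronwall estimate is not uniform in $a$. The next lemma avoids this loss.

**Lemma 6.** *The map $\omega^0\mapsto\omega^n$ is $C^1$ on $B$. Let a dot denote a directional derivative in $\omega^0$, and put $G_n=1+|(\varphi(\omega_i^n))_{i\in Z}|$. Then*

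$$\dot\omega^{n+1}=(I-\gamma_nD_n)\dot\omega^n+O(\gamma_n|\dot\omega^n|), \tag{8}$$

*where $D_n$ is diagonal with entries $0$ on $S$ and $\varphi'(\omega_i^n)$ on $Z$. Up to time $5\theta$,*

$$|\dot\omega^n|\le CG_n|\dot\omega^0|,\qquad |\dot\omega_S^n-\dot\omega_S^0|\le Cr|\dot\omega^0|. \tag{9}$$

**Proof.** On $Q$, the vector $\nabla_SE_j$ is close to $(q_j)_S\ne0$. Hence $|\nabla E_j(\omega^n)|\asymp G_n$. By (3) and (4), $G_{n+1}/G_n=1+O(r)$. Each step therefore has length $\asymp\eta_mG_n$. No norm in (1) vanishes, apart from the convention $\nu^0=0$, so the maps are $C^1$.

We prove (8) by induction, together with $|\dot\nu^n|\le C'\kappa|\dot\omega^n|/G_n$. By (8) for the earlier steps, $|\dot\omega|$ changes by a factor $1+O(r)$ per step. The derivative of the momentum term is therefore at most

$$C(1+C')\eta_m^2\kappa|\dot\omega^n|\le\eta_m|\dot\omega^n|$$

for small $r$. This proves (8) at step $n$. The derivative of the whole step is then at most $C\eta_m\kappa|\dot\omega^n|$. Dividing by the step length gives $|\dot\nu^{n+1}|\le C\kappa|\dot\omega^{n+1}|/G_{n+1}$. This last $C$ is independent of $C'$, which closes the induction.

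We next show that, for $i\in Z$ and $n'\le n$,

$$0<\prod_{l=n'}^{n-1}\big(1-\gamma_l\varphi'(\omega_i^l)\big)\le CG_n. \tag{10}$$

Factors from the core lie in $(0,1]$. Consider a step from $x>0$ outside the core to $x^+$; negative $x$ is symmetric. Let $b$ be the mean of $\varphi'$ on $[x^+,x]$. By (4),

$$\varphi(x^+)/\varphi(x)=1-\gamma b\,(1+e/\varphi(x)),\qquad |e|\le C_0\le\varphi(x)/4.$$

Consequently,

$$\log(1-\gamma\varphi'(x))\le\log\frac{\varphi(x^+)}{\varphi(x)}+C\gamma|b-\varphi'(x)|+C\Big|\frac1{\varphi(x^+)}-\frac1{\varphi(x)}\Big|.$$

Sum this along the monotone path. The first terms telescope. The second terms total at most $C(r/\kappa)\operatorname{Var}(\varphi')\le C$. The third terms total at most $C$, because $\varphi\ge C_0$ on the path and $\varphi$ has boundedly many monotone pieces. Since $|\varphi|\le C$ on entry to the core, (10) follows.

Variation of constants in (8) now gives

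$$|\dot\omega^n|\le CG_n\Big(|\dot\omega^0|+\sum_{l<n}\gamma_l|\dot\omega^l|\Big).$$

Outside the core, $\gamma|\varphi(x)|\le2|x^+-x|$. Hence $\sum_l\gamma_lG_l\le C(\theta+r)\le Cr$ up to time $5\theta$. The discrete Gronwall inequality gives the first bound in (9). Summing the $S$-components of (8) gives the second. $\square$

We now select the epochs at which an arbitrary schedule is vulnerable. Define a reference sequence by

$$\bar z_0=0,\qquad \bar z_{m+1}=\pi_m\bar z_m+h_m^2w_m .$$

It is independent of $\omega^0$, and $|\bar z_m|\le Cr$. For a constant $0<\alpha\le1/8$, put $R_m=\max(|\bar z_{m+1}|,\alpha h_m)$. Call $m$ a *record* if

$$R_me^{\alpha T_{m+1}}\ge R_ke^{\alpha T_{k+1}}\quad\text{for all }k\le m.$$

**Lemma 7.** *The constant $\alpha$ can be chosen so that every record $m$ has the following properties. First, $R_m\asymp h_m$ and*

$$|\bar z_k|+h_k\le Ch_me^{(T_m-T_k)/2}\qquad(k\le m). \tag{11}$$

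*Second, put $\zeta=\bar z_m/h_m$ and $\chi(x)=\langle x,v_{\sigma_m}-x\rangle$. There are $i=i(m)\in Z$ and a closed interval $I_m\subset[-C,C]$, of length $c$ and at distance at least $c$ from $\zeta_i$, such that $\chi(\zeta')\ge c$ whenever $\zeta'$ is obtained from $\zeta$ by replacing $\zeta_i$ with a point of $I_m$.*

**Proof.** Drop the index $m$ from $h,\pi,w$, and write $v=v_{\sigma_m}$.

If $R_m=\alpha h$, then $|\pi\zeta+hw|\le\alpha$, so $|\zeta|\le2\alpha+Cr$.

Otherwise, comparison with $k=m-1$ gives $|\pi\zeta+hw|\ge(1-2\alpha h)|\zeta|$, which is also trivially true for $m=0$. The triangle inequality yields $|\zeta|\le4|w|$. Squaring the same inequality, with $\pi=1-h+O(h^2)$ and $w=v+O(r)$, yields $\chi(\zeta)\ge-C(\alpha+r)$.

In both cases, $|\zeta|\le C$ and $\chi(\zeta)\ge-C(\alpha+r)$, with $C$ independent of $\alpha$. Now

$$\chi(x)=|v|^2/4-|x-v/2|^2.$$

Choose $i$ to maximize $|\zeta_i-v_i/2|$. Replacing $\zeta_i$ by $v_i/2$ multiplies $|\zeta-v/2|^2$ by at most $1-1/d$. The new value of $\chi$ is therefore at least $|v|^2/(4d)-C(\alpha+r)$. By (A3), we can fix $\alpha$ so that this is at least $|v|^2/(8d)$ for every permutation and all small $r$.

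A positive lower bound persists when the $i$th entry ranges over an interval of fixed length centred at $v_i/2$. Let $I_m$ be the end quarter of that interval farther from $\zeta_i$.

Finally, $|\zeta|\le C$ gives $R_m\asymp h_m$, and (11) follows from the definition of a record. $\square$

Call a record $m$ *usable* if $\theta/10\le t_m\le\theta/4$ and $h_m\ge e^{-r/a}$. For a usable record, with $i=i(m)$, let $B_m$ be the set of $\omega^0\in B$ such that

$$|\omega_l^0|\le r/25\quad(l\in Z\setminus\{i\}),\qquad |y_m|\le rh_m,\qquad (z_m)_i\in h_mI_m. \tag{12}$$

Let $k_0=k_0(\omega^0)$ be the first index with $\omega^{k_0J}\in Q_0$. By (12) and Lemma 5(b), $k_0\le m$ on $B_m$.

**Lemma 8.** *Let $m$ be a usable record, let $\omega^0\in B_m$, and put $L=T_m-T_{k_0}$. Then*

$$aL\le3r,\qquad e^{-L}\asymp h_m. \tag{13}$$

*Moreover, $|\nabla E(\omega^0)|\ge1$ and epoch $m$ is uphill.*

**Proof.** Write $h=h_m$. For $k_0\le k\le m$, put

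$$u_k=z_k-\bar z_k,\qquad b_k=he^{(T_m-T_k)/2},\qquad \psi_k=e^{-(1-\rho)(T_k-T_{k_0})}+rb_k,$$

where $0<\rho\le1/2$ is chosen below. Let $W=\max_k|u_k|/\psi_k$.

*Step 1: comparison with the reference sequence.* Solve (6) backward from $m$. Using $t_m\le1$, (11) and (12), we obtain

$$|y_k|\le Crh+\frac{C}{\kappa^2}\sum_{l=k}^{m-1}h_l(W\psi_l+b_l)\le Crh+\frac C{\kappa^2}(W\psi_k+b_k).$$

Then (7) gives $|u_{k+1}-\pi_ku_k|\le Ch_k(aW\psi_k+rb_k)$. Summing forward from $k_0$,

$$\big|u_k-e^{-(T_k-T_{k_0})}u_{k_0}\big|\le CaW\min(\rho^{-1},L)\,e^{-(1-\rho)(T_k-T_{k_0})}+C(1+aW)\,rb_k. \tag{14}$$

Since $|u_{k_0}|\le C$, this implies $W\le C+CaW/\rho$, with $C$ independent of $\rho$. Taking $\rho=2Ca$ bounds $W$ by a constant.

By the choice of $I_m$, we have $|(u_m)_i|\asymp h$. Hence

$$ch\le W\psi_m\le Ce^{-L/2}+Crh .$$

For small $r$ this gives $L\le2\log(1/h)+C$, so $aL\le3r$. Now (14) becomes

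$$u_m=e^{-L}\big(u_{k_0}+O(r)\big)+O(rh). \tag{15}$$

*Step 2: the state on entry to $Q_0$.* We have $t_m-t_{k_0}\le L/\kappa=O(a^{1/2})$, so $t_{k_0}\ge\theta/20$.

Each weight $l\in Z\setminus\{i\}$ has been in the core since time $\theta/50$. From then on, $\partial_lE_j=(p_j)_l+z_l/J+O(r)$, because the run is in $Q$. Therefore

$$(z_{k+1})_l=\pi_k(z_k)_l+O(rh_k).$$

It follows that $(z_{k_0})_l=O(r+e^{-c\kappa\theta})=O(r)$, and so $(u_{k_0})_l=O(r)$.

The weight $i$ must have been outside the core at the start of epoch $k_0-1$. By (4), $\kappa|\omega_i^{k_0J}|\ge K-Cr$. Since $\kappa|\omega_i^*|\le K/3$, we get $1\le|(u_{k_0})_i|\le C$. This weight also started outside the core, so $|\partial_iE(\omega^0)|\ge3C_0\ge1$.

The $i$th component of (15) now gives $e^{-L}\asymp h$. The other components give $(u_m)_l=O(rh)$. Hence $z_m=h(\zeta'+O(r))$ for a vector $\zeta'$ as in Lemma 7.

*Step 3: the change in the error.* By (5)–(7), at the start of epoch $m$,

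$$\nabla_ZE=h(\zeta'+O(r)),\qquad \nabla_SE=O(rh),$$

$$z_{m+1}-z_m=h^2(v_{\sigma_m}-\zeta'+O(r)),\qquad \kappa(y_{m+1}-y_m)=O(rh^2).$$

The Hessian of $E$ is $O(\kappa)$, so Taylor's formula gives

$$\kappa\big(E(\omega^{(m+1)J})-E(\omega^{mJ})\big)=h^3\big(\chi(\zeta')+O(r)\big)+O(h^4)>0.\qquad\square$$

We use two classical facts. The Poincaré–Miranda theorem [17] says that a continuous map from an $n$-cube to $\mathbb R^n$ has a zero if, for each $l$, its $l$th component is nonpositive on the lower $l$th face and nonnegative on the upper one. The area formula [18] gives $\operatorname{vol}\Theta(X)\le\int_X|\det D\Theta|$ for a $C^1$ map $\Theta$ between spaces of equal dimension and a compact set $X$.

**Lemma 9.** *For every usable record $m$, $\ \Pr(B_m)\ge c_*h_m^s/\kappa$.*

**Proof.** Fix $\omega_l^0\in[-r/25,r/25]$ for $l\in Z\setminus\{i\}$. On the remaining $(s+1)$-cube, consider

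$$\Theta:(\omega_S^0,\omega_i^0)\mapsto(\omega_S^{mJ},\omega_i^{mJ}).$$

The last two conditions in (12) define a target set $\mathcal T$ of volume at least $c(rh_m)^sh_m/\kappa$. Its points satisfy $|\omega_S-\bar\omega_S|\le r/2$ and have $\omega_i$ in the core.

By time $t_m$, the $S$-coordinates have moved by at most $r/4$. Together with Lemma 5(c), this verifies the face conditions of the Poincaré–Miranda theorem for $\Theta$ minus any point of $\mathcal T$. So the image of $\Theta$ contains $\mathcal T$.

We bound $|\det D\Theta|$ on $\Theta^{-1}(\mathcal T)$. It is a minor of order $s+1$ of $\partial\omega^{mJ}/\partial\omega^0$, and so it is at most the norm of the $(s+1)$st exterior power of that matrix. This norm is the product of the $s+1$ largest singular values, and it is submultiplicative.

By (9), $\|\partial\omega^{k_0J}/\partial\omega^0\|\le C$. By (8), all the derivative matrices are invertible, and a step in epoch $k\ge k_0$ multiplies the derivative on the left by

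$$I-(h_k/J)P_Z+O(ah_k),$$

where $P_Z$ is the coordinate projection onto $Z$. The matrix $I-(h_k/J)P_Z$ has $s$ singular values equal to $1$, and the rest equal $1-h_k/J$. Each step therefore contributes a factor at most $(1-h_k/J)e^{Cah_k}$. By (13),

$$|\det D\Theta|\le Ce^{-L+CaL}\le Ch_m .$$

The area formula gives $\operatorname{vol}\Theta^{-1}(\mathcal T)\ge c(rh_m)^s/\kappa$. Integrating over the fixed coordinates finishes the proof. $\square$

**Proof of Theorem 1.** Say that epoch $k<M$ lies in *window* $n$ if $n\le T_{k+1}<n+1$. In each window that contains a record, select the last record and call it $m(n)$. Let $\mathcal M$ be the set of selected records that are usable.

We first show that the sets $B_m$, $m\in\mathcal M$, have bounded overlap. Suppose that $m<m'$ and $\omega^0\in B_m\cap B_{m'}$. The index $k_0$ is the same for both, so (13) gives

$$h_{m'}\le Ch_me^{-(T_{m'}-T_m)}.$$

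Since both are records, $h_{m'}\ge ch_me^{-\alpha(T_{m'}-T_m)}$. Hence $T_{m'}-T_m\le C$, and $\omega^0$ lies in at most $C$ of the sets. By Lemmas 8 and 9, the probability in the theorem is at least

$$\frac{c_*}{\kappa}\sum_{m\in\mathcal M}h_m^s. \tag{16}$$

Put $h_*=\kappa\theta/(40M)$. The values $h_k$ with $\theta/8\le t_k\le\theta/5$ sum to at least $\kappa\theta/20$. Those smaller than $h_*$ contribute at most $\kappa\theta/40$, and each window contributes at most $2$. So at least $\kappa\theta/80$ windows contain an epoch $k$ with

$$\theta/8\le t_k\le\theta/5,\qquad h_k\ge h_* .$$

Let $n$ be such a window. Let $n'\le n$ be the latest window that contains a record; it exists because epoch $0$ is a record. The epoch $m(n')$ maximizes $R_le^{\alpha T_{l+1}}$ over all epochs in windows up to $n$. Therefore

$$h_*\le h_k\le Ch_{m(n')}e^{-\alpha(n-n')}. \tag{17}$$

Since $M\le e^{r/a}$ and $\kappa\theta\to\infty$, (17) gives $h_{m(n')}\ge e^{-r/a}$ and $n-n'=O(1/a)$. The second bound implies $|t_{m(n')}-t_k|=O(a^{1/2})$. Thus $m(n')\in\mathcal M$.

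Raise (17) to the power $s$ and sum over these windows $n$. For each $n'$ the factors $e^{-s\alpha(n-n')}$ have bounded sum, so

$$\frac{\kappa\theta}{80}\,h_*^s\le C\sum_{m\in\mathcal M}h_m^s .$$

Substituting this into (16) proves the theorem. $\square$

**Proof of Theorem 2.** Write an epoch as

$$\omega^{(m+1)J}=\omega^{mJ}-\eta_m\big(\nabla E(\omega^{mJ})+e_m\big).$$

Each $\nabla E_j$ is $C\kappa$-Lipschitz on $Q$, and the steps have length $O(\eta_mG_{mJ})$. Hence

$$|e_m|\le Ch_mG_{mJ}\le Ch_m\big(1+|\nabla E(\omega^{mJ})|\big).$$

For small $r$, the Lipschitz constant of $\nabla E$ is at most $1/\eta_m$. The usual descent estimate (compare [16]) then gives

$$E(\omega^{(m+1)J})-E(\omega^{mJ})\le-\frac{\eta_m}2\big(|\nabla E(\omega^{mJ})|^2-|e_m|^2\big).$$

An uphill epoch therefore has $|\nabla E(\omega^{mJ})|\le Ch_m<1$. This forces $\omega^{mJ}\in Q_0$, and (5) gives

$$|y_m|+|z_m|\le C_1h_m\quad\text{for every uphill epoch }m, \tag{18}$$

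with a constant $C_1\ge1$.

Put $V_m=|y_m|+h_m$. In $Q_0$, (7) gives

$$|z_{m+1}|\le(1-h_m/4)|z_m|+C_2h_mV_m.$$

Let $C_3=\max(8C_2,C_1)$. Call the run *settled* at $m$ if $\omega^{mJ}\in Q_0$ and $|z_m|\le C_3V_m$. For a settled run, (6) and $h_{m+1}=h_m/(1+\beta\eta_m)$ give

$$y_{m+1}=(I-\eta_mA_m)y_m+O(\eta_mV_m/\kappa),\qquad (1-C\eta_m)V_m\le V_{m+1}\le(1-\mu\eta_m/3)V_m. \tag{19}$$

Thus $|z_{m+1}|\le(1-h_m/8)C_3V_m\le C_3V_{m+1}$, and a settled run stays settled.

Let $m_1$ be the first index with $t_{m_1}\ge4\theta$. An unsettled run in $Q_0$ satisfies $|z_{m+1}|\le(1-h_m/8)|z_m|$. If the run were unsettled at $m_1$, Lemma 5(a) would give $|z_{m_1}|\le Ce^{-\kappa\theta/9}$. For small $a$ this is less than $h_{m_1}$, because $h_{m_1}\ge h_0e^{-\beta t_{m_1}}\ge ce^{-1/a}$. This is a contradiction, so every run is settled at $m_1$.

Now (19) gives $|\omega^{mJ}-\omega^*|\le Ce^{-\mu t_m/3}$. The stated rate follows from

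$$e^{\beta t_m}\ge\prod_{k<m}(1+\beta\eta_k)=1+m\beta\eta_0.$$

We claim that any run with an uphill epoch $m$ satisfies

$$|y_{m_1}|\le(C_1+1)h_0. \tag{20}$$

If $m\le m_1$, the run is settled at $m$ by (18). Then $V_{m_1}\le V_m$ gives (20).

Suppose that $m>m_1$. At a settled epoch $k$ with $|y_k|\ge h_k$, (19) gives

$$\frac{|y_{k+1}|}{h_{k+1}}\ge(1+2\|A\|\eta_k)\big(1-\tfrac32\|A\|\eta_k\big)\frac{|y_k|}{h_k}\ge\frac{|y_k|}{h_k}.$$

So the inequality $|y_k|>C_1h_k$, if true at $m_1$, would persist and contradict (18). This proves (20).

Fix $\omega_Z^0$. By (9), the derivative of $\omega_S^0\mapsto y_{m_1}$ is within $1/2$ of the identity on a convex cube. The set of $\omega_S^0$ satisfying (20) therefore has diameter at most $4(C_1+1)h_0$. Integrating over $\omega_Z^0$ bounds the probability by $C_*h_0^s$. $\square$

**Proof of Theorem 3.** For the upper bound, apply Theorem 2 with $\kappa\eta_0$ equal to a sufficiently small multiple of $\delta^{1/s}$. The failure probability is at most $\delta$, and accuracy $\varepsilon$ is reached within $C_*/\eta_0$ epochs.

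For the lower bound, fix $l\in S$. Success has probability at least $3/4$, so some successful run has $|\omega_l^0-\bar\omega_l|\ge r/2$. This weight moves by at least $r/4$, and (4) gives $t_M\ge r/(4C_0)\ge\theta$. If $M\le e^{r/a}$, Theorem 1 gives $\delta\ge c_*(\kappa/M)^s$. If $M>e^{r/a}$, then $M\ge\kappa\delta^{-1/s}$ for small $a$ in the stated range of $\delta$.

Suppose that a block of $\bar\omega$ vanished. Then $\tilde E$ would be constant on the subspace $\omega_Z=0$. The penalty has nonzero gradient at $\bar\omega$ in that subspace, which contradicts (A2). Hence $s\ge N$.

For the example, let $g(x)=1/(1+e^{-x})$ and take

$$\xi^1=(1,\dots,1,-1),\qquad \xi^2=(0,\dots,0,-1),\qquad o^1=g(1)+\frac{\lambda}{2g'(1)},\qquad o^2=g(1).$$

Let every block of $\bar\omega$ be $(0,\dots,0,-1)$, so that $s=N$. Put $\Phi(x)=\frac12\sum_j(o^j-g(x))^2$. Then $\Phi'(1)=-\lambda/2$. Since $g''(1)<0$, we also have $\Phi''(1)>2g'(1)^2>0.07>\lambda/2$.

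Write the nonzero weights as $-e^{x_k}$. The function in (A2) becomes

$$\Phi\big(e^{x_1+\dots+x_N}\big)+\lambda\sum_ke^{x_k/2}.$$

At $x=0$ its gradient vanishes, and its Hessian is $(\Phi'(1)+\Phi''(1))\mathbf 1\mathbf 1^T+\frac\lambda4I$, which is positive definite. So (A2) holds.

Finally, $q_2=-q_1$ and every block of $q_1$ equals $-\frac\lambda4\xi^1$. Hence $(q_j)_S\ne0$ and $v_\sigma=\pm\frac12(q_1)_Z\ne0$, which is (A3). $\square$

## 5. Conclusions

Under (A1)–(A3), for initial weights near the sparse minimizer, the exponentially slow schedule of [1] can be replaced by one that takes $O(a^{-3/2}\delta^{-1/s})$ epochs and is monotone with probability at least $1-\delta$. In the range of $\delta$ given in Theorem 3, no admissible schedule and no ordering independent of the initial weights improves this by more than a constant factor. The exponent is set by the number of surviving weights.

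The upper bound is local. The lower bound does not cover learning rates above the admissible size, or rates and orders that react to the current weights. It concerns whether the error rises, and the rises it finds are small. For a guarantee with no failures at all, Theorem 1 gives the lower bound $e^{r/a}$, which we do not claim to be sharp.
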